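\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\Dsc}{\mathfrak{D}^{\mathrm{sc}}_{\mu,L,\sigma}}
\newcommand{\aUC}{\textup{a-UC}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\fR}{\lfloor R\rfloor}

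\title{Sample Complexity of Stochastic Integer Optimization\\ via Midpoints and a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Zheng, Molinaro and Basu recently determined how many samples stochastic optimization needs when the variables are integers. We give short, self-contained proofs of their theorems, on the full range of parameters and with explicit constants.
\begin{enumerate}
\item For strongly convex, smooth objectives over the integers, the optimal upper bound follows from a union bound. A single midpoint inequality both locates and counts the near-optimal integer points, so covering numbers, chaining and peeling are not needed.
\item The matching lower bound follows from one construction, valid for every condition number, and one testing inequality, which yields the dimension and confidence terms together.
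\item For Lipschitz objectives over $\ell_\infty$ and $\ell_2$ balls, the same inequality gives all the lower bounds through a single hard instance. The uniform convergence bounds rest on a short induction.
\end{enumerate}
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{\x\in X}F_D(\x):=\E_{z\sim D}[f(\x;z)],
\end{equation}
in which the feasible set $X\subseteq\R^d$ and the loss $f$ are known, and the distribution $D$ is seen only through independent samples. Its sample complexity is the number of samples needed to find an $\epsilon$-optimal point with probability $1-\delta$.

Cheng, Zheng, Molinaro and Basu~\cite{CZMB} asked how integrality constraints change this number, and obtained the tight rates in Table~\ref{tab:rates}. We regard their Theorem~5.5, on strongly convex and smooth losses, as the main theorem. It shows that the integer problem needs order $1/\epsilon^2$ samples where the continuous problem needs $O(1/\epsilon)$. It also shows that empirical risk minimization (ERM) attains the optimal rate even on all of $\Z^d$, where uniform convergence (UC) fails. Our principal aim is a simpler proof of this theorem. We reprove the other five theorems of~\cite{CZMB} as well, so that the whole table is covered.

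\begin{table}[htbp]
\centering
\caption{The rates of~\cite{CZMB}, up to absolute constants.}\label{tab:rates}
\smallskip
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lccc@{}}
\toprule
Problem class & Best algorithm and ERM & Anchored UC & Theorem\\
\midrule
$B_R^{(\infty)}$, Lipschitz & $R^2T/\epsilon^2$ & same & \ref{thm:box}\\
$B_R^{(2)}$, Lipschitz & $R^2T/\epsilon^2$ & same & \ref{thm:ball}\\
$B_R^{(2)}\cap\Z^d$, Lipschitz & $R^2(H_2(d,R)+\log\frac1\delta)/\epsilon^2$ & same & \ref{thm:intball}\\
$B_R^{(\infty)}\cap\Z^d$, strongly convex, smooth & $\sigma^2d\,\kb\,T/\epsilon^2$ & $\sigma^2d\fR^2T/\epsilon^2$ & \ref{thm:sc-uc}, \ref{thm:main}\\
\bottomrule
\end{tabular}

\smallskip
We write $T=d+\log(1/\delta)$ and $\kb=\min\{L/\mu,\fR^2\}$. See Sections~\ref{sec:prelim}--\ref{sec:sc} for the other notation.
\end{table}

\subsection{Our contributions and relation to prior work}

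All the rates are due to~\cite{CZMB}, whose proofs are the only earlier ones we know. Our contribution lies in the arguments. They use no result of~\cite{CZMB} and no theorem from empirical process theory. The outside facts we need are Hoeffding's lemma and basic properties of relative entropy, stated in Appendix~\ref{app:tools}. The complete proof of the main theorem (Theorem~\ref{thm:main} below) consists of Lemma~\ref{lem:test} and Appendices~\ref{app:count}--\ref{app:lower}.

\paragraph{A union bound for integer ERM.}
The upper bound in~\cite{CZMB} takes four steps. It localizes the near-optimal points by rounding the continuous minimizer, estimates covering numbers, invokes the tail form of Dudley's inequality, and peels the level sets dyadically. Chaining enters because the localizing ball can contain about $\kb^{d/2}$ lattice points, so a union bound over that ball loses a factor $\log\kb$.

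We observe that only $e^{O(d)}$ of these points can be near-optimal, whatever the condition number. Two integer points with the same parities have an integer midpoint. If they were both near-optimal and far apart, strong convexity would make the midpoint better than the optimum. Quantitatively, the optimality gap $\Delta$ satisfies
\[
\sum_{\x\in X}e^{-2\Delta(\x)/\mu}\le4^d .
\]
It then suffices to add up, over the bad points $\x$, the probability that $\x$ does at least as well as the optimum on the sample. The same midpoint inequality also provides the localization.

\paragraph{One testing inequality and one quadratic.}
Each lower bound in~\cite{CZMB} is assembled from a dimension bound and a separately proved confidence bound. We use the symmetrized relative entropy, which gives their sum in one step (Lemma~\ref{lem:test}). For the main theorem we keep an idea of~\cite[Lemma~E.4]{CZMB}: a sheared quadratic in the plane that ties two distant lattice points. We change its coefficients and its linear perturbation so that no second construction is needed for small condition numbers. One inequality then replaces the analysis of exact minimizers and decoding errors.

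\paragraph{Lipschitz objectives.}
For Euclidean balls, \cite{CZMB} builds a new family of hard instances from tent functions and analyzes it with Fano's inequality and a two-point test. We map the ball into a cube by distance functions and reuse their biased-coin instance for the box. For uniform convergence, \cite{CZMB} quotes a bracketing theorem in the Lipschitz case and Dudley's inequality in the strongly convex case. We replace both by Lemma~\ref{lem:sup}. That lemma is the classical chaining idea~\cite{Dudley} written as an induction, and the main theorem does not depend on it.

\paragraph{Related work.}
Union bounds over suboptimal points are a standard way to analyze ERM on finite sets~\cite{KSH}. Parity arguments are classical in integer programming, for instance in proofs of Doignon's theorem~\cite{Doignon}. The closest precedent for our counting step is due to Aggarwal, Dadush and Stephens-Davidowitz~\cite[Section~5.1]{ADS}, who show that approximate closest lattice vectors cluster according to their cosets modulo twice the lattice. Rounding a midpoint both up and down comes from discrete convex analysis; see~\cite{MMTT}.

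Lemma~\ref{lem:test} is an instance of the known method of proving Fano-type inequalities by data processing and a small-ball estimate~\cite{DW,CGZ,GMS}. Confidence-dependent lower bounds are developed in general in~\cite{MVS,Esposito}. Our only choice within this method is the divergence. We also use the greedy construction of codes~\cite{Gilbert}, Lipschitz extension by distance functions~\cite{McShane}, generating functions for counting lattice points in a ball~\cite{MO}, and the usual line-segment argument for minimizers of random convex functions~\cite{HP}.

\section{Preliminaries}\label{sec:prelim}

We follow the definitions of~\cite{CZMB}. In particular, population objectives are finite, minimizers are assumed to exist, and the events below are assumed measurable. For $S=(z_1,\dots,z_m)\sim D^m$, put
\[
F_S(\x):=\frac1m\sum_{i=1}^mf(\x;z_i),\qquad G:=F_D-F_S,\qquad \Delta(\x):=F_D(\x)-F_D(\x^\star),
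\]
where $\x^\star$ minimizes $F_D$ over $X$. A point $\x\in X$ is \emph{$\epsilon$-optimal} if $\Delta(\x)\le\epsilon$. For a family $\DD$ of distributions, each of the following is the least $m$ for which the stated event has probability at least $1-\delta$ under every $D\in\DD$:
\begin{itemize}
\item $m_X^\star(\epsilon,\delta;\DD)$: the output of a suitable rule $A_m:\mathcal Z^m\to X$, not depending on $D$, is $\epsilon$-optimal;
\item $m_X^{\ERM}(\epsilon,\delta;\DD)$: the selected minimizer $\hat\x_S$ of $F_S$ over $X$ is $\epsilon$-optimal;
\item $m_X^{\aUC}(\epsilon,\delta;\DD)$: $\sup_{\x\in X}|G(\x)-G(\0)|\le\epsilon$ (anchored uniform convergence).
\end{itemize}
Since $\Delta(\hat\x_S)\le G(\hat\x_S)-G(\x^\star)$, these quantities satisfy
\begin{equation}\label{eq:order}
m_X^\star(\epsilon,\delta;\DD)\le m_X^{\ERM}(\epsilon,\delta;\DD)\le m_X^{\aUC}(\epsilon/2,\delta;\DD).
\end{equation}

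Let $\sigma>0$ and let $\|\cdot\|$ be a norm. The distribution $D$ has \emph{$\sigma$-sub-Gaussian increments} on a set if, for all $\x,\y$ in that set and all $\lambda\in\R$,
\[
\E_{z\sim D}\exp\big(\lambda[f(\x;z)-f(\y;z)-F_D(\x)+F_D(\y)]\big)\le\exp\big(\lambda^2\sigma^2\|\x-\y\|^2/2\big).
\]
By independence and Markov's inequality, this implies, for $\x\ne\y$ and $u\ge0$,
\begin{equation}\label{eq:inc}
\E e^{\lambda(G(\x)-G(\y))}\le\exp\Big(\frac{\lambda^2\sigma^2\|\x-\y\|^2}{2m}\Big),\qquad
\Prob[G(\x)-G(\y)\ge u]\le\exp\Big(\frac{-mu^2}{2\sigma^2\|\x-\y\|^2}\Big).
\end{equation}
If every $f(\cdot\,;z)$ is $1$-Lipschitz for $\|\cdot\|$, then Hoeffding's lemma shows that every $D$ has $1$-sub-Gaussian increments.

Throughout, $B_R^{(p)}$ is the $\ell_p$ ball of radius $R$ about the origin, $X_R^{(p)}:=B_R^{(p)}\cap\Z^d$, and
\[
T:=d+\log(1/\delta).
\]
Unless a statement restricts them, $d\ge1$, $\epsilon>0$ and $\delta\in(0,1)$ are arbitrary.

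\section{Lipschitz Stochastic Optimization over a Box}\label{sec:box}

We begin with the box, where linear losses are already as hard as arbitrary Lipschitz losses.

\begin{theorem}[{\cite[Theorem~3.1]{CZMB}}]\label{thm:box}
Let $R>0$ and $X=B_R^{(\infty)}$. If every $f(\cdot\,;z)$ is $1$-Lipschitz for $\ell_\infty$, then every family $\DD$ satisfies
\[
m_X^{\aUC}(\epsilon,\delta;\DD)\le\lceil32R^2T/\epsilon^2\rceil .
\]
Moreover, there are a linear loss of this kind and a family $\DD$ such that, whenever $\epsilon\le R/4$ and $\delta\le1/4$,
\[
m_X^\star(\epsilon,\delta;\DD)\ge2^{-9}R^2T/\epsilon^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:box}. As in~\cite{CZMB}, each sample of the hard instance is a noisy copy of one random coordinate of a hidden sign vector. We allow the loss to depend on $\x$ through any Lipschitz map into a cube, so that the instance also serves in the next section.

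\section{Lipschitz Stochastic Optimization over a Euclidean Ball}\label{sec:ball}

Here the losses are defined on $B_R^{(2)}$ and need not be convex. We treat the whole ball first and its integer points second.

\begin{theorem}[{\cite[Theorem~4.1]{CZMB}}]\label{thm:ball}
Let $R>0$ and $X=B_R^{(2)}$. If every $f(\cdot\,;z)$ is $1$-Lipschitz for $\ell_2$, then every family $\DD$ satisfies
\[
m_X^{\aUC}(\epsilon,\delta;\DD)\le\lceil32R^2T/\epsilon^2\rceil .
\]
Moreover, there are such a loss and a family $\DD$ such that, whenever $\epsilon\le R/16$ and $\delta\le1/4$,
\[
m_X^\star(\epsilon,\delta;\DD)\ge2^{-13}R^2T/\epsilon^2 .
\]
\end{theorem}

For $R\ge1$, let $s:=\min\{d,\lfloor R^2\rfloor\}$ and $H_2(d,R):=s\log(ed/s)$. For $R<1$, let $H_2(d,R):=0$.

\begin{theorem}[{\cite[Theorem~4.2]{CZMB}}]\label{thm:intball}
Let $R>0$ and $X=X_R^{(2)}$. If every $f(\cdot\,;z)$ is $1$-Lipschitz for $\ell_2$, then every family $\DD$ satisfies
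\[
m_X^{\aUC}(\epsilon,\delta;\DD)\le\Big\lceil32\frac{R^2}{\epsilon^2}\Big(H_2(d,R)+\log\frac1\delta\Big)\Big\rceil .
\]
Moreover, for $R\ge1$ there are such a loss and a family $\DD$ such that, whenever $\epsilon\le R/24$ and $\delta\le1/4$,
\[
m_X^\star(\epsilon,\delta;\DD)\ge2^{-20}\frac{R^2}{\epsilon^2}\Big(H_2(d,R)+\log\frac1\delta\Big).
\]
\end{theorem}

Both lower bounds hold because any $2^n$ well-separated points can be sent to the vertices of an $n$-dimensional cube by a map with Lipschitz coordinates. Appendix~\ref{app:ball} gives the details.

\section{Stochastic Optimization of Smooth, Strongly Convex Functions}\label{sec:sc}

Fix $0<\mu\le L$ and let $\kappa:=L/\mu$. A function $g:\R^d\to\R$ is $\mu$-strongly convex and $L$-smooth when both $g-\frac\mu2\|\cdot\|_2^2$ and $\frac L2\|\cdot\|_2^2-g$ are convex. By the parallelogram identity, such a function satisfies
\begin{equation}\label{eq:mid}
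\frac\mu4\|\x-\y\|_2^2\le g(\x)+g(\y)-2g\Big(\frac{\x+\y}2\Big)\le\frac L4\|\x-\y\|_2^2 .
\end{equation}
Call a loss \emph{admissible} if every $f(\cdot\,;z)$ is such a function. Then $F_D$ and $F_S$ are too. Let $\Dsc$ be the family of all distributions with $\sigma$-sub-Gaussian increments, for $\ell_2$, on the feasible set. We allow $R=\infty$, meaning $X_\infty^{(\infty)}=\Z^d$, and write $\kb:=\min\{\kappa,\fR^2\}$. Appendix~\ref{app:sc} contains the proofs for this section.

The cost of uniform convergence grows without bound as the box grows.

\begin{theorem}[{\cite[Theorem~5.4]{CZMB}}]\label{thm:sc-uc}
Let $1\le R<\infty$ and $X=X_R^{(\infty)}$. Every admissible loss satisfies
\[
m_X^{\aUC}(\epsilon,\delta;\Dsc)\le\lceil32\sigma^2\fR^2dT/\epsilon^2\rceil .
\]
Moreover, there is an admissible loss such that, for all $\epsilon>0$ and $\delta\le1/4$,
\[
m_X^{\aUC}(\epsilon,\delta;\Dsc)\ge2^{-10}\sigma^2\fR^2dT/\epsilon^2 .
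\]
\end{theorem}

The main theorem states that ERM pays $\kb$ in place of $\fR^2$, and that no algorithm does better.

\begin{theorem}[{Main theorem; \cite[Theorem~5.5]{CZMB}}]\label{thm:main}
Let $R\in[1,\infty]$ and $X=X_R^{(\infty)}$. For every admissible loss, every $\epsilon\le\mu d$ and every $\delta\in(0,1)$,
\[
m_X^{\ERM}(\epsilon,\delta;\Dsc)\le\Big\lceil64\,\frac{\sigma^2d\,\kb}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big\rceil .
\]
Moreover, for $d\ge2$ there is an admissible loss such that, whenever $\epsilon\le\mu d/48$ and $\delta\le1/4$,
\[
m_X^\star(\epsilon,\delta;\Dsc)\ge2^{-17}\,\frac{\sigma^2d\,\kb}{\epsilon^2}\Big(d+\log\frac1\delta\Big).
\]
\end{theorem}

The proof explains the two factors in the rate. The factor $d\kb$ bounds the squared distance from a near-optimal point to $\x^\star$, and hence the noise in one comparison. The $d$ in $d+\log(1/\delta)$ is the logarithm of the number of comparisons that matter.

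\begin{remark}[Weaker hypotheses]
Our proof of the upper bound applies \eqref{eq:mid} only to $F_D$, and the increment condition only to the pairs $(\x,\x^\star)$. It therefore covers any empirical minimizer under these hypotheses alone. The chaining proof needs the increment condition for other pairs as well.
\end{remark}

For comparison, the continuous problem has a rate of order $1/\epsilon$.

\begin{theorem}[{\cite[Theorem~5.6]{CZMB}}]\label{thm:cont}
Let $K\subseteq\R^d$ be nonempty, closed and convex. Every admissible loss satisfies
\[
m_K^{\ERM}(\epsilon,\delta;\Dsc)\le\lceil512\,\sigma^2T/(\mu\epsilon)\rceil .
\]
\end{theorem}

\appendix

\section{Probabilistic tools}\label{app:tools}

Hoeffding's lemma~\cite{Hoeffding} states that a random variable with $|Y|\le c$ satisfies $\E e^{\lambda(Y-\E Y)}\le e^{\lambda^2c^2/2}$ for all $\lambda\in\R$.

Let $J(P,Q):=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$ be the symmetrized relative entropy, also called the Jeffreys divergence. Relative entropy is additive over products and does not increase under measurable maps~\cite{KL}. Hence every event $E$ with $p=P^m(E)$ and $q=Q^m(E)$ satisfies
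\begin{equation}\label{eq:dp}
mJ(P,Q)\ge J(\mathrm{Bern}(p),\mathrm{Bern}(q))=(p-q)\log\frac{p(1-q)}{q(1-p)} .
\end{equation}
For Gaussians, $J(N(\theta,\nu^2I),N(\0,\nu^2I))=\|\theta\|_2^2/\nu^2$.

Every lower bound in the paper is an application of the next lemma.

\begin{lemma}\label{lem:test}
Let $n\ge1$, $\delta\le1/4$ and $\Phi:X\to[-1,1]^n$, and let $Q$ be a distribution. Suppose that for each $\bb\in\{\pm1\}^n$ there is $D_\bb\in\DD$ such that $J(D_\bb,Q)\le\eta<\infty$ and every $\epsilon$-optimal point $\x$ for $D_\bb$ satisfies $\langle\bb,\Phi(\x)\rangle\ge n/2$. Then
\[
m_X^\star(\epsilon,\delta;\DD)\ge\frac{n+\log(1/\delta)}{64\eta}.
\]
\end{lemma}

\begin{proof}
Let $A_m$ be a successful rule, and let $E_\bb$ be the set of samples on which its output is $\epsilon$-optimal for $D_\bb$. For fixed $\y\in[-1,1]^n$ and uniformly random $\bb$, symmetry and Hoeffding's lemma give $\Prob[\langle\bb,\y\rangle\ge n/2]\le\min\{1/2,e^{-n/8}\}$. Take $\y=\Phi(A_m(S))$ and average over $S\sim Q^m$. It follows that some $\bb$ has
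\[
q:=Q^m(E_\bb)\le\min\{1/2,e^{-n/8}\},\qquad\text{while}\qquad p:=D_\bb^m(E_\bb)\ge1-\delta\ge3/4 .
\]
Both $p$ and $q$ lie in $(0,1)$ because $\eta<\infty$. By \eqref{eq:dp} and $\sqrt{q\delta}\le\sqrt{1/8}<3/8$,
\[
m\eta\ge\frac14\log\frac{3}{8q\delta}\ge\frac18\log\frac1{q\delta}\ge\frac18\Big(\frac n8+\log\frac1\delta\Big).\qedhere
\]
\end{proof}

The second lemma serves the upper bounds other than that of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:sup}
Fix a norm on $\R^d$, and let $U\subseteq\R^d$ lie within distance $r>0$ of a point $\x_0\in U$. Suppose that $D$ has $\sigma$-sub-Gaussian increments on $U$ and that $G$ is continuous on $U$. If $m\ge32\sigma^2r^2T/\epsilon^2$, then
\[
\Prob\Big[\sup_{\x\in U}|G(\x)-G(\x_0)|>\epsilon\Big]\le\delta .
\]
\end{lemma}

\begin{proof}
By continuity, and by exhausting a countable dense subset of $U$, we may assume that $U$ is finite. Put $v:=\sigma^2/m$. We prove by induction on $|U|$, for all $\x_0$, $r$ and $\lambda\in\R$ at once, that
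\begin{equation}\label{eq:induct}
\E\max_{\x\in U}e^{\lambda(G(\x)-G(\x_0))}\le25^de^{2\lambda^2vr^2}.
\end{equation}
This is clear if $|U|=1$. Otherwise we may take $r=\max_{\x\in U}\|\x-\x_0\|$. Extend $\{\x_0\}$ to a maximal set $N\subseteq U$ with pairwise distances greater than $r/2$. Then $|N|\ge2$. Also $|N|\le5^d$, because the balls of radius $r/4$ about its points are disjoint and lie in a ball of radius $5r/4$.

The sets $U_\y:=\{\x\in U:\|\x-\y\|\le r/2\}$, for $\y\in N$, cover $U$. Each contains only one point of $N$ and so is smaller than $U$. Apply Cauchy--Schwarz, then \eqref{eq:inc} and the induction hypothesis for $(U_\y,\y,r/2,2\lambda)$:
\[
\E\Big[e^{\lambda(G(\y)-G(\x_0))}\max_{\x\in U_\y}e^{\lambda(G(\x)-G(\y))}\Big]
\le\big(e^{2\lambda^2vr^2}\big)^{1/2}\big(25^de^{2\lambda^2vr^2}\big)^{1/2}=5^de^{2\lambda^2vr^2}.
\]
Summing over $\y\in N$ proves \eqref{eq:induct}. Markov's inequality with $\lambda=\pm\epsilon/(4vr^2)$ now bounds the probability in the lemma by $2\cdot25^de^{-\epsilon^2/(8vr^2)}\le50^de^{-4T}\le\delta$.
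\end{proof}

\section{Proofs for Lipschitz losses over a box}\label{app:box}

\begin{lemma}\label{lem:cube}
Let $n\ge1$ and $r>0$. Let $\Phi:\R^d\to\R^n$ satisfy $\{\pm1\}^n\subseteq\Phi(X)\subseteq[-1,1]^n$, and suppose that each $r\Phi_j$ is $1$-Lipschitz. Define the $1$-Lipschitz loss $f(\x;(j,k)):=-rk\Phi_j(\x)$ on the sample space $\{1,\dots,n\}\times\{\pm1\}$, and let $\DD$ consist of all distributions on this space. Then, for $\epsilon\le r/4$ and $\delta\le1/4$,
\[
m_X^\star(\epsilon,\delta;\DD)\ge\frac{r^2}{512\epsilon^2}\Big(n+\log\frac1\delta\Big).
\]
\end{lemma}

\begin{proof}
Put $\rho:=2\epsilon/r\le1/2$ and $D_\bb(j,k):=(1+\rho kb_j)/(2n)$, and let $Q$ be uniform. Then $F_{D_\bb}(\x)=-2\epsilon\langle\bb,\Phi(\x)\rangle/n$ has minimum $-2\epsilon$ over $X$. Thus $\epsilon$-optimality means $\langle\bb,\Phi(\x)\rangle\ge n/2$. Moreover,
\[
J(D_\bb,Q)=\frac\rho2\log\frac{1+\rho}{1-\rho}\le\frac{\rho^2}{1-\rho}\le\frac{8\epsilon^2}{r^2}.
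\]
Lemma~\ref{lem:test} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
For the upper bound, use Lemma~\ref{lem:sup} with $U=X$, $\x_0=\0$, $r=R$ and $\sigma=1$. For the lower bound, use Lemma~\ref{lem:cube} with $n=d$, $r=R$ and $\Phi(\x)=\x/R$.
\end{proof}

For $R\ge1$, the choice $\Phi(\x)=\x/\fR$ gives the same lower bound over $X_R^{(\infty)}$, with $\fR$ in place of $R$.

\section{Proofs for Lipschitz losses over a Euclidean ball}\label{app:ball}

\begin{lemma}\label{lem:embed}
If $X$ contains $2^n$ points at pairwise distances at least $2r$, then a map $\Phi$ as in Lemma~\ref{lem:cube} exists.
\end{lemma}

\begin{proof}
Label the points $\w_\bb$, for $\bb\in\{\pm1\}^n$. Put $W_j:=\{\w_\bb:b_j=-1\}$ and
\[
\Phi_j(\x):=\min\{1,\ \operatorname{dist}(\x,W_j)/r-1\}.
\]
Then $r\Phi_j$ is $1$-Lipschitz, $|\Phi_j|\le1$, and $\Phi(\w_\bb)=\bb$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ball}}

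The upper bound is again Lemma~\ref{lem:sup} with $r=R$ and $\sigma=1$. By volume, fewer than $2^d$ balls of radius $R/2$ cannot cover $B_R^{(2)}$. Hence we can greedily choose $2^d$ points of $X$ at pairwise distances at least $R/2$. Lemmas~\ref{lem:embed} and~\ref{lem:cube}, with $n=d$ and $r=R/4$, give the lower bound.\qed

\subsection{Proof of Theorem~\ref{thm:intball}}

If $R<1$, then $X=\{\0\}$ and there is nothing to prove. Let $R\ge1$, $s=\min\{d,\lfloor R^2\rfloor\}$ and $H=H_2(d,R)$.

\smallskip\noindent\emph{Upper bound.}
If $s=d$, then $H=d$ and Theorem~\ref{thm:ball} applies. Otherwise $\|\x\|_2^2\le s$ on $X$. With $t:=s/(2d)\le1/2$,
\[
|X|\,t^s\le\sum_{\x\in\Z^d}t^{\|\x\|_2^2}\le\Big(1+\frac{2t}{1-t}\Big)^d\le e^{4td}=e^{2s}.
\]
So $2|X|\le(4e^2d/s)^s\le e^{4H}$. By \eqref{eq:inc} and a union bound, anchored uniform convergence fails with probability at most $e^{4H-m\epsilon^2/(2R^2)}$. This is at most $\delta$ for the stated $m$.

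\smallskip\noindent\emph{Lower bound.}
Put $a:=\lfloor R/\sqrt s\rfloor\ge R/(2\sqrt s)$ and fix $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Let $V\subseteq X$ consist of the vectors with one entry $\pm a$ in each block and zeros elsewhere. Each block has $q:=2\lfloor d/s\rfloor\ge\max\{2,d/s\}$ possible values.

Let $M$ count the blocks on which a uniformly random element of $V$ agrees with a fixed one. Then $\E q^M=(2-1/q)^s\le q^{5s/8}$, since $3/2\le2^{5/8}$ and $2\le4^{5/8}$. Hence $\Prob[M\ge3s/4]\le q^{-s/8}$. Greedy selection therefore yields $N\ge q^{s/8}>1$ vectors, any two of which differ on more than $s/4$ blocks. Their pairwise squared distances are at least $2a^2\cdot s/4\ge R^2/8>(R/3)^2$. Finally,
\[
n:=\lfloor\log_2N\rfloor\ge\frac12\log_2N\ge\frac s{16}\log_2q\ge\frac s{32}(1+\log q)\ge\frac H{32}.
\]
Apply Lemmas~\ref{lem:embed} and~\ref{lem:cube} with $r=R/6$, and note that $512\cdot36\cdot32<2^{20}$.\qed

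\section{Proofs for strongly convex and smooth losses}\label{app:sc}

In this appendix $\|\cdot\|$ is the Euclidean norm and $X=X_R^{(\infty)}$.

\subsection{Locating and counting near-optimal points}\label{app:count}

\begin{lemma}\label{lem:count}
If $F_D$ is $\mu$-strongly convex and $L$-smooth, then
\[
\textup{(a)}\quad\|\x-\x^\star\|^2\le4\Big(\kb d+\frac{\Delta(\x)}\mu\Big)\ \text{ for all }\x\in X,
\qquad\quad
\textup{(b)}\quad\sum_{\x\in X}e^{-2\Delta(\x)/\mu}\le4^d .
\]
\end{lemma}

\begin{proof}
Given $\x,\y\in X$, round their midpoint $\w$ down and up in every coordinate to get $\bu,\bv\in X$. These two points also have midpoint $\w$, and $\|\bu-\bv\|^2$ is the number of odd coordinates of $\x-\y$. Applying \eqref{eq:mid} to both pairs gives
\[
\Delta(\x)+\Delta(\y)-\frac\mu4\|\x-\y\|^2\ \ge\ 2\Delta(\w)\ \ge\ \Delta(\bu)+\Delta(\bv)-\frac L4\|\bu-\bv\|^2 .
\]
Since $\Delta(\bu),\Delta(\bv)\ge0$, we conclude that
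\begin{equation}\label{eq:key}
\|\x-\y\|^2\le\frac4\mu\big(\Delta(\x)+\Delta(\y)\big)+\kappa\,\big|\{i:x_i-y_i\text{ is odd}\}\big| .
\end{equation}

For (a), take $\y=\x^\star$ and combine \eqref{eq:key} with the trivial bound $\|\x-\x^\star\|^2\le4\fR^2d$.

For (b), split $X$ into its $2^d$ residue classes modulo $2$. Let $\y$ minimize $\Delta$ on one class; it exists because, by (a), the sublevel sets of $\Delta$ in $X$ are finite. Every $\x$ in the class has the form $\y+2\bk$ with $\bk\in\Z^d$, and \eqref{eq:key} gives $\|\bk\|^2\le2\Delta(\x)/\mu$. So the class contributes at most $\big(\sum_{k\in\Z}e^{-k^2}\big)^d=(1.77\ldots)^d\le2^d$ to the sum.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

Let $D\in\Dsc$ and $m\ge64\sigma^2d\kb T/\epsilon^2$. Consider a point $\x\in X$ with $\Delta(\x)=t\epsilon$ and $t>1$. Since $\epsilon\le\mu d$, we have $\Delta(\x)/\mu\le td$, so Lemma~\ref{lem:count}(a) gives $\|\x-\x^\star\|^2\le8\kb dt$. ERM can return $\x$ only if $F_S(\x)\le F_S(\x^\star)$, that is, only if $G(\x)-G(\x^\star)\ge t\epsilon$. By \eqref{eq:inc}, this event has probability at most
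\[
\exp\Big(-\frac{m\epsilon^2t}{16\sigma^2\kb d}\Big)\le e^{-4Tt}\le e^{-2T}e^{-2td}\le e^{-2T}e^{-2\Delta(\x)/\mu}.
\]
Summing over all such $\x$ with Lemma~\ref{lem:count}(b) gives $\Prob[\Delta(\hat\x_S)>\epsilon]\le4^de^{-2T}\le\delta$.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{app:lower}

\noindent\emph{A quadratic in the plane.}
Let $\tau:=\lfloor\sqrt{\kb/6}\rfloor$, so that $0\le\tau\le\fR$ and $(\tau+1)^2\ge\kb/6$. With $\alpha:=\min\{2,\tau+1\}$, define
\[
h(x,y):=\frac\mu2\Big[\alpha(x-\tau y)^2+(2\tau^2+1)\,y(y-1)\Big],\qquad
\ell(x,y):=\frac{2(x+y)}{\tau+1}-1 .
\]
If $\tau=0$, the Hessian of $h$ is $\mu I$. Otherwise it is $\mu(I+\bv\bv^{\top})$ with $\bv=(1,-2\tau)^\top$, and its eigenvalues are $\mu$ and $\mu(2+4\tau^2)\le6\tau^2\mu\le L$. So $h$ is $\mu$-strongly convex and $L$-smooth. It vanishes at $(0,0)$ and $(\tau,1)$, where $\ell$ equals $-1$ and $1$, respectively.

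At an integer point, $p:=x-\tau y$ is an integer, $y(y-1)\ge0$, and $\ell=2y-1+2p/(\tau+1)$. Since $|k|\le k^2$ for integers $k$,
\begin{equation}\label{eq:gadget}
h\ge0\quad\text{and}\quad|\ell|\le(2y-1)^2+2p^2=1+4y(y-1)+2p^2\le1+8h/\mu\qquad\text{on }\Z^2 .
\end{equation}

\noindent\emph{The instance.}
Let $n:=\lfloor d/2\rfloor\ge d/3$, and write $h_j(\x)$ and $\ell_j(\x)$ for the values of $h$ and $\ell$ at $(x_{2j-1},x_{2j})$. The loss
\[
f(\x;\z):=\sum_{j=1}^n\big(h_j(\x)-z_j\ell_j(\x)\big)+\frac\mu2\sum_{i>2n}x_i^2,\qquad\z\in\R^n,
\]
is admissible and does not depend on $\epsilon$ or $\delta$. Put
\[
\gamma:=\frac{2\epsilon}n,\qquad\nu^2:=\frac{\sigma^2(\tau+1)^2}8,\qquad D_\bb:=N(\gamma\bb,\nu^2I_n),\qquad Q:=N(\0,\nu^2I_n).
\]
Under $D_\bb$, the difference $f(\x;\z)-f(\y;\z)$ is Gaussian with variance $\nu^2\sum_j(\ell_j(\x)-\ell_j(\y))^2$. This is at most $\sigma^2\|\x-\y\|^2$, because $\|\nabla\ell\|^2=8/(\tau+1)^2$. Hence $D_\bb\in\Dsc$. Also,
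\[
J(D_\bb,Q)=\frac{n\gamma^2}{\nu^2}=\frac{32\epsilon^2}{n\sigma^2(\tau+1)^2}\le\frac{576\,\epsilon^2}{\sigma^2d\kb}.
\]

\noindent\emph{Near-optimal points correlate with $\bb$.}
Let $\Phi_j(\x)$ be the point of $[-1,1]$ nearest to $\ell_j(\x)$. The assumption $\epsilon\le\mu d/48$ gives $\gamma\le\mu/8$, so \eqref{eq:gadget} yields $\gamma|\ell_j-\Phi_j|\le h_j$ on $X$. Consequently, for $\x\in X$,
\[
F_{D_\bb}(\x)\ge\sum_{j=1}^n\big(h_j(\x)-\gamma b_j\ell_j(\x)\big)\ge-\gamma\langle\bb,\Phi(\x)\rangle .
\]
The point whose $j$th pair is $(\tau,1)$ when $b_j=1$, and whose other coordinates are zero, lies in $X$ and has value $-\gamma n$. So every $\epsilon$-optimal $\x$ satisfies $\langle\bb,\Phi(\x)\rangle\ge n-\epsilon/\gamma=n/2$. By Lemma~\ref{lem:test},
\[
m_X^\star(\epsilon,\delta;\Dsc)\ge\frac{T/3}{64}\cdot\frac{\sigma^2d\kb}{576\,\epsilon^2}\ge2^{-17}\,\frac{\sigma^2d\kb T}{\epsilon^2}.
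\]
This completes the proof of the main theorem.\qed

\subsection{Proof of Theorem~\ref{thm:sc-uc}}

The upper bound is Lemma~\ref{lem:sup} with $U=X$, $\x_0=\0$ and $r=\fR\sqrt d$.

For the lower bound, take $f(\x;\z):=\frac\mu2\|\x\|^2-\langle\z,\x\rangle$, as in~\cite{CZMB}. Put $\gamma:=4\epsilon/(\fR d)$, $D_\bb:=N(\gamma\bb,\sigma^2I_d)\in\Dsc$ and $Q:=N(\0,\sigma^2I_d)$. Deleting the deterministic quadratic from $f$ leaves $G$ unchanged. By \eqref{eq:order}, it therefore suffices to bound $m_X^\star(2\epsilon,\delta;\{D_\bb\}_\bb)$ from below for the linear loss $-\langle\z,\x\rangle$. For this loss, $\x$ is $2\epsilon$-optimal under $D_\bb$ exactly when $\langle\bb,\x/\fR\rangle\ge d/2$. Apply Lemma~\ref{lem:test} with $n=d$, $\Phi(\x)=\x/\fR$ and $\eta=d\gamma^2/\sigma^2=16\epsilon^2/(\sigma^2\fR^2d)$.\qed

\subsection{Proof of Theorem~\ref{thm:cont}}

Now $\x^\star$ minimizes $F_D$ over $K$. For $\x\in K$ the midpoint of $\x$ and $\x^\star$ lies in $K$, so \eqref{eq:mid} gives $\|\x-\x^\star\|^2\le4\Delta(\x)/\mu$. Thus $U:=\{\x\in K:\Delta(\x)\le\epsilon\}$ lies within distance $2\sqrt{\epsilon/\mu}$ of $\x^\star$. The functions $F_D$ and $F_S$ are finite and convex on $\R^d$, hence continuous. If $m\ge512\sigma^2T/(\mu\epsilon)$, Lemma~\ref{lem:sup} shows that $|G-G(\x^\star)|\le\epsilon/2$ on $U$ with probability at least $1-\delta$.

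Suppose that this event occurs and that $\Delta(\hat\x_S)>\epsilon$. The segment from $\x^\star$ to $\hat\x_S$ then contains a point $\y\in U$ with $\Delta(\y)=\epsilon$. By convexity $F_S(\y)\le F_S(\x^\star)$, so $G(\y)-G(\x^\star)\ge\epsilon$, a contradiction.\qed

\end{document}
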